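# Training Sparse Support Vector Machines at All Parameter Values for the Price of One Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse support vector machine (SVM) has two regularization parameters, and in practice it is trained over a large grid of their values. Screening accelerates this search on many data sets, but it gives no worst-case saving. We show that, down to statistical precision, the whole two-parameter family of solutions can be computed for the price of one fit. For smooth convex losses with condition number $\kappa$, our method returns an $\epsilon$-optimal model at *every* parameter pair after $\tilde O(\kappa/\epsilon)$ single-sample gradient evaluations in total. It needs no margin condition and no smoothness of the solution path, and it applies to arbitrary convex penalties. More generally, for $n$ samples and any fixed number $m\ge2$ of parameters, we prove that the oracle complexity is $\tilde\Theta(\min\{\kappa,\sqrt{n\kappa}\}\,\epsilon^{-m/2})$. Thus two parameters are free, and a third is not. Finally, under the orthogonal vectors conjecture, the product $\kappa/\epsilon$ cannot be improved by a power even for sparse SVMs, and exact screening cannot beat one scan of the data per grid point in the worst case.

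## 1. Introduction

Sparse SVMs combine a hinge-type loss with an $\ell_2$ penalty of weight $\alpha$ and an $\ell_1$ penalty of weight $\beta$. Good values of these weights are not known in advance. The cost of using the model is therefore the cost of training it at many pairs $(\alpha,\beta)$.

Safe screening (El Ghaoui et al., 2012; Shibagaki et al., 2016) reduces this cost by removing features and samples whose role in the solution is already known. The method SIFS of Hong et al. (2019) uses the solution at one grid point to remove both at the next. On grids of 1,000 points it obtains speedups of up to 300 times. A second line of work asks how many grid points are needed. The exact path can have exponentially many pieces (Gärtner et al., 2012), but $O(\epsilon^{-1/2})$ points approximate a one-parameter path to accuracy $\epsilon$ (Giesen et al., 2012; Mairal and Yu, 2012; Ndiaye et al., 2019). Blechschmidt et al. (2015) treat several parameters.

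However, these methods pay separately for each grid point. SIFS scans all the data at each point, and it may remove nothing. With $n$ samples and condition number $\kappa$, one problem costs $\tilde O(\min\{\kappa/\epsilon,\ n+\sqrt{n\kappa}\})$ single-sample gradient evaluations. A two-parameter grid multiplies this bound by $1/\epsilon$. We ask whether this factor is necessary.

In this paper, we show that it is not. We propose **M**ultilevel **S**ample **R**eduction (MSR), which computes the solutions at all parameter pairs with $\tilde O(\kappa/\epsilon)$ evaluations (Sections 3 and 4). For $\epsilon\ge\kappa/n$, a single pair already requires $\Omega(\kappa/\epsilon)$ evaluations. At $\epsilon=\kappa/n$, the order of the usual generalization bound, MSR reduces the total cost from $\tilde O(n^2/\kappa)$ to $\tilde O(n)$.

MSR uses few samples at most grid points, because gradient differences between neighboring solutions have small variance. The main difficulty is that close parameter values need not have close solutions when the penalty is not smooth. We resolve it with a change of parameters under which one fixed grid works for every data set.

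The method extends to multi-class SVMs, to structured penalties, and to models with no $\ell_2$ term (Section 5). In Section 6 we prove a matching lower bound for all randomized gradient methods. We also prove conditional lower bounds on running time, which apply to methods that inspect the data directly, as screening does. The paper is theoretical, and the detailed proofs are in the appendix.

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms, $[n]=\{1,\dots,n\}$, and $[t]_+=\max\{t,0\}$. The soft-thresholding operator is $\mathcal S_\beta$. Constants may depend on the number $m$ of parameters. The symbol $\tilde O$ hides powers of $\log(2\kappa/(\epsilon\zeta))$, where $\zeta$ is the failure probability. In running times it also hides $\log p$.

## 2. Basics and Motivations

Given samples $x_i\in\mathbb R^p$ with labels $y_i=\pm1$, let $\bar x_i=y_ix_i$. The sparse SVM is

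$$\min_{w}\ \frac1n\sum_{i=1}^n\ell(1-\langle\bar x_i,w\rangle)+\frac\alpha2\|w\|^2+\beta\|w\|_1. \tag{P*}$$

Here $\ell$ is the smoothed hinge loss, given by $\ell(0)=0$ and $\ell'(t)=\min\{1,[t/\gamma]_+\}$ for a fixed $\gamma\in(0,1)$. We study the more general problem

$$\min_w\ P(w;\lambda)=F(w)+\frac\alpha2\|w\|^2+\sum_{j=1}^{q}\beta_jr_j(w),\qquad F=\frac1n\sum_{i=1}^nf_i, \tag{g-P*}$$

where $\lambda=(\alpha,\beta_1,\dots,\beta_q)$. Its optimal value is $P^*(\lambda)$. We make two assumptions throughout.

- Each $f_i:\mathbb R^p\to\mathbb R_+$ is convex, has an $L$-Lipschitz gradient, and satisfies $f_i(0)\le1$.
- Each $r_j:\mathbb R^p\to\mathbb R_+$ is convex and satisfies $r_j(0)=0$.

Problem (P\*) meets them with $L=\max_i\|x_i\|^2/\gamma$.

A *box* $\mathcal B$ is a set of parameters with $\beta_j\in[\beta_{0j},2\beta_{0j}]$ and $\alpha\in[\alpha_0,2\alpha_0]$, where all endpoints are positive. It has $m=q+1$ varying parameters. We also allow $\alpha$ to be frozen at $\alpha_0$, in which case $m=q$. Wider ranges are covered by logarithmically many boxes per parameter. We put $\kappa=L/\alpha_0$ and increase $L$ if necessary so that $\kappa\ge1$.

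An *$\epsilon$-surface* is a map $\hat w:\mathcal B\to\mathbb R^p$ such that

$$P(\hat w(\lambda);\lambda)\le P^*(\lambda)+\epsilon\qquad\text{for all }\lambda\in\mathcal B.$$

A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. The penalties are known to the algorithm. Our main result is the following.

**Theorem 1.** *Fix $m\ge2$ and let $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, MSR outputs an $\epsilon$-surface after*

$$\tilde O\big(\min\{\kappa,\sqrt{n\kappa}\}\,\epsilon^{-m/2}\big)$$

*queries. For problem (P\*), it uses $\tilde O(p\kappa/\epsilon)$ arithmetic operations. Each model $\hat w(\lambda)$ can then be read off in $O(p+\log(1/\epsilon))$ operations.*

By rescaling $w$ and the penalties, we assume in the analysis that $\alpha_0=\beta_{0j}=1$ and $L=\kappa$. We develop MSR in two steps.

**Step 1:** Find a fixed grid on which neighboring solutions have close gradients and can be interpolated.

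**Step 2:** Visit this grid from coarse to fine, estimating only the change in the gradient from the previous level.

## 3. Estimate the Optima on a Fixed Grid

We introduce the new parameters in Section 3.1. We then compare neighboring solutions in Section 3.2 and interpolate them in Section 3.3.

### 3.1 A Change of Parameters

Let $\operatorname{clip}(t)=\min\{2,\max\{1,t\}\}$ and $\chi(t)=\int_0^t\operatorname{clip}(s)\,ds$. A *node* is a point $x=(\alpha,\mu)$ of $\mathcal X=[1,2]\times[-1,2]^q$. If $\alpha$ is frozen, the first factor is $\{1\}$. Define

$$\psi_x(w)=\frac\alpha2\|w\|^2+\sum_{j=1}^q\chi\big(\mu_j+r_j(w)\big).$$

The function $\chi$ is convex, increasing and differentiable. Hence $\psi_x$ is $1$-strongly convex, and

$$\partial\psi_x(w)=\alpha w+\sum_j\beta_j\,\partial r_j(w),\qquad\text{where }\beta_j=\operatorname{clip}\big(\mu_j+r_j(w)\big). \tag{1}$$

So the minimizer of $F+\psi_x$ solves (g-P\*) at a parameter value that depends on the data. Where $r_j$ changes quickly along the solution path, a uniform grid in $\mu_j$ takes small steps in $\beta_j$.

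**Definition 2.** An *$\eta$-anchor* at $x$ is a pair $(w,g)$ with $-g\in\partial\psi_x(w)$ and $\|\nabla F(w)-g\|\le\eta$. Its *parameter* is $\lambda=(\alpha,\beta)$, with $\beta$ given by Eq. (1).

**Lemma 3.** *For an $\eta$-anchor with $\eta\le1$, the following hold:*

*(i) $P(w;\lambda)\le P^*(\lambda)+\eta^2/2$;*

*(ii) $F(w)+\frac12\|w\|^2+\sum_jr_j(w)\le\frac32$;*

*(iii) $\beta_j=1$ if $\mu_j=-1$, and $\beta_j=2$ if $\mu_j=2$.*

### 3.2 Estimation at Neighboring Nodes

Let $R(w)=(\frac12\|w\|^2,r_1(w),\dots,r_q(w))$, so that $P(w;\lambda)=F(w)+\langle\lambda,R(w)\rangle$. Put $C=8+m/4$.

**Lemma 4.** *Let $\|x-x'\|_\infty\le h\le1$. Let $(w,g)$ and $(w',g')$ be $h$-anchors at $x$ and $x'$, with parameters $\lambda$ and $\lambda'$. Then:*

*(i) $\langle\nabla F(w)-\nabla F(w'),w-w'\rangle+\frac12\|w-w'\|^2\le Ch^2$;*

*(ii) $-\langle\lambda-\lambda',R(w)-R(w')\rangle\le2Ch^2$.*

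This lemma plays the role of the ball estimates in SIFS. It allows all the parameters to move, and its constants do not depend on $\kappa$, $p$ or the penalties.

### 3.3 Estimation between the Nodes

Let $\mathcal G_k$ be the set of nodes whose coordinates are multiples of $2^{-k}$. It has $O(2^{km})$ elements.

**Lemma 5.** *Suppose that a $2^{-k}$-anchor is given at every node of $\mathcal G_k$. For every $\lambda\in\mathcal B$, there is a convex combination $\hat w(\lambda)$ of the models at the corners of one grid cell such that*

$$P(\hat w(\lambda);\lambda)\le P^*(\lambda)+(C+1)4^{-k}.$$

*The weights depend only on $\lambda$ and the parameters of the anchors. For problem (P\*), they can be found in $O(k+1)$ operations.*

## 4. The Proposed MSR Method

We first bound the number of samples needed at one node (Section 4.1). We then compute an anchor from a nearby one (Section 4.2) and assemble the method (Section 4.3).

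### 4.1 Sample Reduction

A *reference* for $x$ at scale $h\le1$ is an $\eta^\circ$-anchor $(w^\circ,g^\circ)$, with $\eta^\circ\le h$, at a node within $\ell_\infty$ distance $h$ of $x$. We write $a_i=\nabla f_i(w^\circ)$. At scale $h=1$ we also allow the *empty reference*, for which $a_i=0$, $g^\circ=0$ and $\eta^\circ=0$.

For a multiset $I$ of sample indices, define the reduced loss

$$F_I(w)=\frac1{|I|}\sum_{i\in I}\big(f_i(w)-\langle a_i,w\rangle\big)+\langle g^\circ,w\rangle.$$

The removed samples enter only through the linear term. Let $F^\circ=F_{[n]}$. Then $\nabla F-\nabla F^\circ$ is a constant vector of norm at most $\eta^\circ$.

**Lemma 6.** *Fix a reference for $x$ at scale $h$, an $h$-anchor $(w,g)$ at $x$, and $\delta\in(0,h]$. Let $I$ consist of*

$$N=\big\lceil3C\kappa(h/\delta)^2\log(2/\zeta')\big\rceil \tag{2}$$

*independent uniform indices. Then $\|\nabla F_I(w)-\nabla F^\circ(w)\|\le\delta$ with probability at least $1-\zeta'$.*

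### 4.2 Computing an Anchor

Lemma 6 controls the gradient at a point that is independent of the sample. The minimizer of the reduced problem is not such a point. We therefore solve a short sequence of reduced problems with growing proximal terms. Let $S=\lceil\log_2\kappa\rceil$.

**Algorithm 1** Refine($x$, reference, $h$)

1. For $s=0,\dots,S$:
   - Draw $N$ fresh indices $I_s$, with $N$ as in Eq. (2). If $N\ge n$, take $I_s=[n]$.
   - Let $\psi^s(w)=\psi_x(w)+\sum_{l<s}2^{l-1}\|w-z_l\|^2$.
   - Compute $z_s$ within distance $\delta2^{-s}$ of the minimizer of $F_{I_s}+\psi^s$, with failure probability at most $\zeta'$.
2. Let $w$ minimize $\langle\nabla F_{I_S}(z_S),w\rangle+\psi_x(w)+\frac\kappa2\|w-z_S\|^2$.
3. Return $w$ and $g=\nabla F_{I_S}(z_S)+\kappa(w-z_S)$.

**Lemma 7.** *Suppose that $\eta:=\eta^\circ+12(S+1)\delta\le h$. Then Algorithm 1 returns an $\eta$-anchor at $x$ with probability at least $1-2(S+1)\zeta'$. With $N'=\min\{n,N\}$, it can be implemented with*

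$$O\Big((S+1)\big(N'+\sqrt{N'\kappa}\big)\log\frac{\kappa}{\delta\zeta'}\Big)$$

*queries and proximal steps.*

The error of the reference is passed on with coefficient one. It therefore grows only linearly with the number of levels.

### 4.3 MSR by a Coarse-to-Fine Application of Refine

**Algorithm 2** MSR

1. Let $\bar k$ be the least integer with $(C+1)4^{-\bar k}\le\epsilon$. Set
$$\delta=\frac{2^{-\bar k}}{12(S+1)(\bar k+1)},\qquad\zeta'=\frac{\zeta}{2(S+1)\sum_{k\le\bar k}|\mathcal G_k|}.$$
2. For each $x\in\mathcal G_0$, run Refine with the empty reference and $h=1$.
3. For $k=1,\dots,\bar k$ and each $x\in\mathcal G_k$, round $x$ down to a node of $\mathcal G_{k-1}$. Run Refine with the level-$(k-1)$ anchor of that node as reference and $h=2^{-k}$.
4. Output the interpolation in Lemma 5 of the anchors of level $\bar k$.

Passing to the next level multiplies the number of nodes by about $2^m$ and divides the sample size by about $4$. For $m=2$ these factors cancel, so every level costs as much as the first.

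**Remark 8.** For problem (P\*), let $\theta_i(w)=\ell'(1-\langle\bar x_i,w\rangle)$, so that $\theta(w^*)$ is the dual optimum. Strong convexity of the penalty and smoothness of $\ell$ give

$$\frac\alpha2\|\hat w-w^*\|^2+\frac\gamma{2n}\|\theta(\hat w)-\theta(w^*)\|^2\le P(\hat w;\lambda)-P^*(\lambda)\le\epsilon.$$

Thus one successful run of MSR provides primal and dual screening balls at all parameter values. Exact solutions can then be computed at the values of interest, in any order.

### 4.4 Discussion

Like SIFS, MSR uses a reference solution to build a smaller problem in which the removed samples become a linear term. SIFS is exact, and the size of its reduced problem depends on the data. MSR is approximate, and the size is bounded in advance. Section 6.2 shows that a worst-case speedup must give up exactness.

Dong et al. (2025) also share gradients across parameter values, by fitting the solution path in a basis of functions. Their explicit rates assume a differentiable path, and the path of (P\*) has kinks.

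Several of our tools come from earlier work. The allocation of samples over nested grids is the multilevel Monte Carlo method for parametric integration (Heinrich and Sindambiwe, 1999). A threshold between smoothness and parameter dimension also appears there, but the integrand is given and its regularity is assumed. Here it is evaluated at unknown minimizers, and Section 3 has to supply the regularity. Our change of parameters is a form of the parametrization of Minty (1962), and it is related to the approximation of convex bodies by Dudley (1974). The control variate is that of Johnson and Zhang (2013). Algorithm 1 adapts recursive regularization (Allen-Zhu, 2018b), in the form given by Foster et al. (2019).

## 5. MSR for Multi-class SVMs and Structured Penalties

The multi-class sparse SVM of Hong et al. (2019) has $K$ classes and losses

$$\sum_{k\ne y_i}\ell\big(\langle w_k-w_{y_i},x_i\rangle+1\big).$$

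Each is at most $K-1$ at the origin and has a $(K\|x_i\|^2/\gamma)$-Lipschitz gradient. After the objective is divided by $K-1$, Theorem 1 applies with $\kappa=K\max_i\|x_i\|^2/(\gamma\alpha_0)$.

Theorem 1 also covers overlapping group norms, total variation and the nuclear norm. Moreover, the $\ell_2$ term can be dropped, although the solutions may then be discontinuous in the parameters.

**Corollary 9.** *Suppose that $F+\beta_1r_1+\beta_2r_2$ has a minimizer of norm at most $W$ for every $(\beta_1,\beta_2)$ in a box, and let $\epsilon<\min\{1,LW^2\}$. Then an $\epsilon$-surface for this family can be computed, with probability at least $1-\zeta$, from $\tilde O(LW^2/\epsilon^2)$ queries.*

Indeed, freezing $\alpha=\epsilon/W^2$ raises each optimal value by at most $\epsilon/2$, and we apply Theorem 1 with accuracy $\epsilon/2$. Up to logarithms, the result is the bound for stochastic gradient descent at a single parameter pair (Srebro et al., 2010).

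## 6. Lower Bounds

### 6.1 Gradient Methods

**Theorem 10.** *Fix $m\ge2$. There is $c>0$ such that the following hold for all $n\ge1$, $\kappa\ge1$ and $\epsilon\le c$, in a sufficiently large dimension and for a suitable box and penalties. Consider randomized algorithms that succeed with probability at least $1/2$ for all losses allowed in Section 2.*

*(i) Computing an $\epsilon$-surface requires at least $c\min\{\kappa,\sqrt{n\kappa}\}\,\epsilon^{-m/2}$ queries.*

*(ii) Computing an $\epsilon$-optimal solution at one parameter value requires at least $c\min\{n,\kappa/\epsilon\}$ queries.*

*For $m=2$, the penalty is that of (P\*). For $m>2$, the additional penalties are $\ell_1$ norms of groups of features.*

Theorems 1 and 10 determine the complexity up to logarithms. When $\epsilon\ge\kappa/n$, a surface costs $\tilde\Theta(\epsilon^{1-m/2})$ times as much as one fit. When $\kappa\ge n$, solving the grid problems separately is already optimal.

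The proof uses smoothed maxima of affine functions (Guzmán and Nemirovski, 2015) with random directions (Woodworth and Srebro, 2016), and a wall against distant queries (Bubeck et al., 2019). It places a separate hard problem in each small region of parameters, so that one query advances at most one of them.

### 6.2 Arbitrary Algorithms for Sparse SVMs

Theorem 10 leaves open whether screening can do better by using the form of the hinge loss. To address this, we use the *orthogonal vectors (OV) conjecture*. It states that, for every $c>0$, no randomized algorithm decides in time $M^{2-c}\operatorname{poly}(D)$ whether two lists of $M$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each list. It follows from the randomized strong exponential time hypothesis (Williams, 2005). Backurs et al. (2017) proved related lower bounds for kernel methods.

**Theorem 11.** *Assume the OV conjecture, and let $\gamma=1/2$ and $c>0$. Consider bounded-error algorithms that receive the data of (P\*) and $M$ parameter pairs in one box.*

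*(i) No such algorithm outputs $\epsilon$-optimal solutions at all $M$ pairs in time $\big(n+M+(\kappa/\epsilon)^{1-c}\big)\operatorname{poly}(p)$.*

*(ii) For any integer $a\ge1$, no such algorithm outputs the exact solutions in time $(nM)^{1-c}\operatorname{poly}(p)$, even when $n=M^a\operatorname{poly}(p)$ and $\kappa\le M\operatorname{poly}(p)$.*

The instances in part (i) have $\kappa$ and $1/\epsilon$ equal up to $\operatorname{poly}(p)$ factors. For other ratios, our evidence of optimality is Theorem 10, which concerns general losses.

## 7. Conclusions

We showed that the solutions of a sparse SVM at all values of its two parameters can be computed, to statistical precision, with as many gradient evaluations as one solution, up to logarithmic factors. The guarantee holds for every data set and extends to multi-class models and structured penalties. We also determined the oracle complexity for every larger fixed number of parameters, and gave evidence that exact screening has no comparable worst-case guarantee. We have not optimized the logarithmic factors or tested MSR in practice.

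## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 3

By Eq. (1), $\nabla F(w)-g$ is a subgradient of $P(\cdot;\lambda)$ at $w$. This function is $1$-strongly convex, which gives (i).

Hence $P(w;\lambda)\le P(0;\lambda)+\frac12\le\frac32$. All coordinates of $\lambda$ are at least $1$, which gives (ii).

Part (iii) follows from $0\le r_j(w)\le\frac32$. ∎

### A.2 Proof for Lemma 4

Let $\Delta$ denote the difference between the unprimed and primed quantities. The function clip is nondecreasing and $1$-Lipschitz, so $\Delta\beta_j(\Delta\mu_j+\Delta r_j)\ge(\Delta\beta_j)^2$. Therefore

$$\Delta\beta_j\,\Delta r_j\ge(\Delta\beta_j)^2-\Delta\beta_j\,\Delta\mu_j\ge-h^2/4. \tag{3}$$

(i) Write $-g=\alpha w+\sum_j\beta_j\xi_j$ with $\xi_j\in\partial r_j(w)$, and similarly for $g'$. Convexity gives $\langle\xi_j',\Delta w\rangle\le\Delta r_j\le\langle\xi_j,\Delta w\rangle$. Hence

$$\langle\beta_j\xi_j-\beta_j'\xi_j',\Delta w\rangle\ge\Delta\beta_j\,\Delta r_j\ge-h^2/4.$$

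By Lemma 3, $\|w\|,\|w'\|\le2$. Thus

$$\langle\alpha w-\alpha'w',\Delta w\rangle=\alpha\|\Delta w\|^2+\Delta\alpha\,\langle w',\Delta w\rangle\ge\|\Delta w\|^2-2h\|\Delta w\|.$$

Since $\|\Delta\nabla F-\Delta g\|\le2h$, we obtain

$$\langle\Delta\nabla F,\Delta w\rangle+\|\Delta w\|^2\le4h\|\Delta w\|+\frac{mh^2}4\le\frac12\|\Delta w\|^2+Ch^2.$$

(ii) By (i), $\|\Delta w\|\le\sqrt{2C}\,h$. The $\alpha$ coordinate contributes at most $2h\|\Delta w\|\le Ch^2$, because $C\ge8$. By Eq. (3), the other coordinates contribute at most $mh^2/4\le Ch^2$. ∎

### A.3 Proof for Lemma 5

Put $h=2^{-k}$, and let $w_x$ and $\lambda_x$ be the model and parameter at $x\in\mathcal G_k$. For $y\in\mathcal X$, let $t_x(y)$ be the multilinear interpolation weights. They are continuous and nonnegative, sum to one, and are supported on the corners of one cell.

The first coordinate of $\Lambda(y)=\sum_xt_x(y)\lambda_x$ equals that of $y$. By Lemma 3(iii), its $\beta_j$ coordinate is $1$ on the face $\mu_j=-1$ and $2$ on the face $\mu_j=2$. Given $\lambda=(\alpha,\beta)\in\mathcal B$, the Poincaré–Miranda theorem therefore yields $\mu$ with $\Lambda(\alpha,\mu)=\lambda$. When $q=1$, the map is piecewise linear in $\mu$. Bisection over its pieces, maintaining a sign change, finds $\mu$ in $O(k+1)$ operations.

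Let $t_x=t_x(\alpha,\mu)$ and $\hat w=\sum_xt_xw_x$. Convexity in $w$ gives

$$P(\hat w;\lambda)\le\sum_xt_xP(w_x;\lambda_x)+\sum_xt_x\langle\lambda-\lambda_x,R(w_x)\rangle.$$

The function $P^*$ is concave, as a minimum of affine functions. By Lemma 3(i), the first sum is thus at most $P^*(\lambda)+h^2/2$. Since $\lambda=\sum_xt_x\lambda_x$, the second sum equals

$$-\frac12\sum_{x,x'}t_xt_{x'}\langle\lambda_x-\lambda_{x'},R(w_x)-R(w_{x'})\rangle.$$

By Lemma 4(ii), this is at most $Ch^2$. ∎

### A.4 Proof for Lemma 6

Let $d_i=\nabla f_i(w)-a_i$. The error in the lemma is the difference between the sample mean and the full mean of the $d_i$. We claim that

$$\|d_i\|\le\sqrt{2C}\,\kappa h,\qquad\frac1n\sum_i\|d_i\|^2\le C\kappa h^2.$$

For a nonempty reference, smoothness and convexity give $\|d_i\|\le\kappa\|w-w^\circ\|$ and $\|d_i\|^2\le\kappa\langle d_i,w-w^\circ\rangle$. The claim then follows from Lemma 4(i).

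For the empty reference, we use $\|\nabla f_i\|^2\le2\kappa f_i$, which holds because $f_i$ is smooth and nonnegative. Lemma 3(ii) gives $\|d_i\|\le\sqrt{2\kappa}+\sqrt3\,\kappa\le4\kappa$ and $\frac1n\sum_i\|d_i\|^2\le3\kappa$. The claim follows since $h=1$.

We now use the Bernstein inequality in Hilbert space, a consequence of Pinelis (1994, Theorem 3.4). For independent centered vectors with $\|Z_i\|\le b$ and $\mathbb E\|Z_i\|^2\le\sigma^2$,

$$\Pr\Big(\Big\|\frac1N\sum_{i=1}^NZ_i\Big\|\ge\delta\Big)\le2\exp\Big(-\frac{N\delta^2}{2\sigma^2+2b\delta/3}\Big).$$

Take $b=2\sqrt{2C}\,\kappa h$ and $\sigma^2=C\kappa h^2$. Since $\delta\le h$, the denominator is at most $3C\kappa h^2$. ∎

### A.5 Proof for Lemma 7

**The stages.** The function $\psi^s$ is $2^s$-strongly convex. Let $\bar z_s$ minimize $F^\circ+\psi^s$. This point is determined before $I_s$ is drawn. We prove by induction that

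$$\|z_s-\bar z_s\|\le2\delta2^{-s}, \tag{4}$$

with failure probability at most $2\zeta'$ per stage.

Suppose that Eq. (4) holds for all $l<s$. The function $F^\circ+\psi^{l+1}$ has the subgradient $2^l(\bar z_l-z_l)$ at $\bar z_l$. Thus $\|\bar z_{l+1}-\bar z_l\|\le\delta2^{-l}$. Summing these bounds and using Eq. (4) gives $\|\bar z_s-z_l\|\le4\delta2^{-l}$.

Define

$$\bar g_s=\nabla F^\circ(\bar z_s)+\sum_{l<s}2^l(\bar z_s-z_l).$$

Then $-\bar g_s\in\partial\psi_x(\bar z_s)$ and

$$\|\bar g_s-\nabla F^\circ(\bar z_s)\|\le4s\delta. \tag{5}$$

So $(\bar z_s,\bar g_s)$ is an anchor at $x$ with error at most $\eta^\circ+4s\delta\le h$. Lemma 6 gives

$$\|\nabla F_{I_s}(\bar z_s)-\nabla F^\circ(\bar z_s)\|\le\delta \tag{6}$$

with probability at least $1-\zeta'$. If $I_s=[n]$, Eq. (6) is trivial. By strong convexity, the minimizer of $F_{I_s}+\psi^s$ lies within $\delta2^{-s}$ of $\bar z_s$. Adding the error of the solver proves Eq. (4).

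**The last step.** Write $\bar z=\bar z_S$ and $\bar g=\bar g_S$. Optimality in step 2 gives $-g\in\partial\psi_x(w)$. By the definition of $g$,

$$\kappa(w-\bar z)-(g-\bar g)=\kappa(z_S-\bar z)-\big(\nabla F_{I_S}(z_S)-\bar g\big).$$

By Eqs. (4)–(6) and $2^S\ge\kappa$, the right side has norm at most $(5+4S)\delta$. Monotonicity of $\partial\psi_x$ gives $\langle w-\bar z,g-\bar g\rangle\le0$. Hence both $\kappa\|w-\bar z\|$ and $\|g-\bar g\|$ are at most $(5+4S)\delta$. Using Eq. (5) again,

$$\|\nabla F(w)-g\|\le\eta^\circ+\kappa\|w-\bar z\|+4S\delta+\|\bar g-g\|\le\eta.$$

**The cost.** We use Katyusha (Allen-Zhu, 2018a, Theorem 2.1). Consider an average of $N'$ convex $\kappa$-smooth functions plus a $1$-strongly convex function. Katyusha reduces the expected optimality gap by a factor $\tau$ in $O((N'+\sqrt{N'\kappa})\log(1/\tau))$ gradient evaluations and proximal steps.

We start it at $0$. Since $\psi^s(w)\ge\psi_x(0)+\frac12\|w\|^2$, the initial gap is at most

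$$\frac12\|\nabla F_{I_s}(0)\|^2+\sum_{l<s}2^{l-1}\|z_l\|^2=O(\kappa^2),$$

by Lemma 3(ii) and Eq. (4). A final gap of $\delta^22^{-s-1}$ gives the required distance. By Markov's inequality, $\tau=\Theta(\zeta'\delta^2/\kappa^3)$ suffices. Each gradient of a term of $F_{I_s}$ costs at most two queries. ∎

### A.6 Proof for Theorem 1

By Lemma 7, induction and a union bound, with probability at least $1-\zeta$ every anchor of every level $k$ has error at most

$$12(k+1)(S+1)\delta\le2^{-\bar k}.$$

This inequality also verifies the hypothesis of Lemma 7 at each call. Lemma 5 then gives an $\epsilon$-surface.

At level $k$ we have $N=\tilde O(\kappa4^{\bar k-k})$, so $N'=\tilde O(4^{\bar k-k}\min\{n,\kappa\})$. One call therefore costs $\tilde O(4^{\bar k-k}\min\{\kappa,\sqrt{n\kappa}\})$. For $m\ge2$,

$$\sum_{k=0}^{\bar k}2^{km}4^{\bar k-k}\le(\bar k+1)2^{\bar km}=\tilde O(\epsilon^{-m/2}).$$

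This proves the query bound.

For (P\*), a query takes $O(p)$ operations. A proximal step minimizes a function of the form

$$\frac a2\|w\|^2-\langle y,w\rangle+\chi(\mu+b\|w\|_1),\qquad a,b>0.$$

Its minimizer is $\mathcal S_{b\beta}(y)/a$, where $\beta=\operatorname{clip}(\mu+b\|\mathcal S_{b\beta}(y)\|_1/a)$. The right side of this equation is piecewise linear and nonincreasing in $\beta$. Sorting the $|y_j|$ solves it in $O(p\log p)$ operations. ∎

### A.7 Proof for Theorem 10

We take $\alpha_0=1$. We construct a random instance with $N\le n$ distinct losses, and choose $N$ at the end. Repeating them as evenly as possible gives $F=\sum_{i\le N}\omega_if_i$, with $\sum_i\omega_i=1$ and $\omega_i\le2/N$.

**The penalties.** Split $w$ into $m$ blocks $w^{(l)}\in\mathbb R^{p_0}$. Put $v_l=\langle\mathbf 1,w^{(l)}\rangle/\sqrt{p_0}$, and let $u$ be the part of $w$ orthogonal to the block indicators. We identify $w$ with $(v,u)$. For $j<m$, define

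$$r_j(w)=p_0^{-1/2}\sum_{l\ge j}\|w^{(l)}\|_1.$$

We always have $p_0^{-1/2}\|w^{(l)}\|_1\ge v_l$. If $v_l>0$, the inequality $|t|\le(t^2+s^2)/(2s)$ with $s=v_l/\sqrt{p_0}$ gives

$$p_0^{-1/2}\|w^{(l)}\|_1\le v_l+\frac{\|u^{(l)}\|^2}{2v_l}.$$

Let $a=1/(2\sqrt m)$, $b=(a,\dots,a,2a)\in\mathbb R^m$ and $\beta_{0j}=a/(8m)$. Put $B_l=\sum_{j\le\min\{l,m-1\}}\beta_j$, so that $B_l\le a/4$. The function

$$Q_\lambda(v)=\frac14\|v-b\|^2+\frac\alpha2\|v\|^2+\langle B,v\rangle$$

is minimized at $v(\lambda)=(b-2B)/(1+2\alpha)$, whose coordinates are at least $a/10$. The two bounds on the block norms imply

$$\frac12\|u\|^2\le\langle\lambda,R(w)\rangle-\frac\alpha2\|v\|^2-\langle B,v\rangle\le3\|u\|^2. \tag{7}$$

The left inequality holds for all $v$, and the right one holds for $v=v(\lambda)$.

The map $\lambda\mapsto v(\lambda)$ is injective. Indeed, $v_m-v_{m-1}=a/(1+2\alpha)$ determines $\alpha$, and then $v$ determines $\beta$. Since the map is continuous, its image contains a ball whose radius depends only on $m$.

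**The losses.** Set

$$T=\Big\lceil\sqrt{\frac{\kappa}{100N}}\Big\rceil,\qquad\Delta=50\epsilon,\qquad G^2=NT\Delta,\qquad\tau=\frac{2G^2}\kappa,\qquad\rho=\frac{G}{6NT},$$

$$H=7\Delta\max\{1,N/\kappa\},\qquad h=\sqrt{2H},\qquad W=\rho\sqrt{NT}+G/\kappa.$$

Our choices of $N$ will ensure $H\le3/4$. Let $\mathcal C$ be a set of *centers* $c=(v(\lambda_c)-b)/2$, with $\lambda_c\in\mathcal B$, at mutual distance at least $3h$.

For $i\in[N]$, $c\in\mathcal C$ and $t\in[T]$, draw independent uniform unit vectors $e_{ict}$. They lie in fixed, mutually orthogonal $d$-dimensional subspaces of the $u$-space, where $d$ is large. Define

$$\varphi_i(y,z)=\frac12\|y\|^2+\max\Big\{-H+2G[\|z\|-W]_+,\ \max_{c,t}\Big(-\frac12\|y-c\|^2+G\langle e_{ict},z\rangle-\tau t\Big)\Big\},$$

$$f_i(v,u)=H+\min_{y,z}\Big\{\varphi_i(y,z)+\frac12\|v-b-y\|^2+\frac\kappa2\|u-z\|^2\Big\}. \tag{8}$$

We call the first term in the maximum the *wall*, and the other terms *links*.

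Adding $\frac12\|y\|^2$ makes each link affine, so $\varphi_i$ is convex. Hence $f_i$ is convex and $\kappa$-smooth. Its gradient is $(v-b-y,\kappa(u-z))$, where $(y,z)$ is the minimizer in Eq. (8). The wall gives $f_i\ge0$. Taking $(y,z)=(-b/2,0)$ gives $f_i(0)\le H+\|b\|^2/4\le1$.

**One query reveals at most one link.** We define a simulated oracle that keeps a set of revealed links. On a query to $f_i$ at $(v,u)$, it does the following.

1. It solves Eq. (8) using only the wall and the revealed links, obtaining $(y',z')$.
2. If a center $c$ lies within distance $h$ of $y'$, it reveals the link $(i,c,t)$ with the least unrevealed $t$, if there is one. There is at most one such center.
3. It solves Eq. (8) again with the revealed links, obtaining $(y,z)$. It returns the resulting value and gradient.

Given the simulated history, the unrevealed vectors remain independent and uniform. The simulated answer is the true one if no unrevealed link exceeds the maximum of the retained terms at $(y,z)$. We check this condition.

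Optimality in $z$ gives

$$\kappa(u-z)=G\sum_e\pi_ee+\vartheta z, \tag{9}$$

where the sum is over revealed links, $\pi_e\ge0$, $\sum_e\pi_e\le1$ and $\vartheta\ge0$. The right side has norm at most $2G$.

If $\|u\|\ge2W+H/G+2G/\kappa$, then $\|z\|\ge2W+H/G$. In this case the wall is at least $G\|z\|$ and dominates every link.

For smaller $u$, suppose that $|\langle e,u\rangle|\le\nu:=G/(2\kappa)$ for every vector $e$ unrevealed before the query. We have $\mathbb E\langle e,u\rangle^2\le\|u\|^2/d$. So, for any fixed query budget and large $d$, this holds at all such queries with probability at least $0.9$.

By Eq. (9) and orthogonality, every vector that remains unrevealed has $\langle e,z\rangle\le\nu$. The newly revealed vector has $-\nu-G/\kappa\le\langle e,z\rangle\le\nu$. Since $\tau=2G\nu+G^2/\kappa$, two conclusions follow.

- The new link dominates all later links with the same center.
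- A new or unrevealed link whose center is farther than $h$ from $y$ lies below the wall.

If no link was revealed, the second conclusion covers all unrevealed links. Otherwise, let $c$ be the center of the new link. If this link attains the maximum at $(y,z)$, the second conclusion gives $\|y-c\|\le h$. If it does not, then $(y,z)=(y',z')$ by convexity, and again $\|y-c\|\le h$. All other centers are therefore farther than $h$ from $y$, and the condition holds.

**Few revealed links imply a large gap.** Fix a center $c$, and put

$$V=\min Q_{\lambda_c}+H-\frac{G^2}{2\kappa T}-\tau.$$

We first bound the optimal value. Take $v=v(\lambda_c)$ and $u=-\rho\sum_{i,t}e_{ict}$. In Eq. (8), take $y=c$ and $z=u-\frac{G}{\kappa T}\sum_te_{ict}$. Then $\|z\|\le W$, so the wall and the links at other centers are at most $-H$.

The links at $c$ are at most $-(G\rho+G^2/(\kappa T)+\tau)$. Since $NT/\kappa\le2\max\{1,N/\kappa\}$, the quantity in parentheses is at most $H$. Thus

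$$f_i(v,u)\le H+\frac14\|v-b\|^2-G\rho-\frac{G^2}{2\kappa T}-\tau.$$

Together with Eq. (7), this gives

$$P^*(\lambda_c)\le V-G\rho+3NT\rho^2=V-\Delta/12. \tag{10}$$

Next, let $(v,u)$ be arbitrary. Bound the maximum in $\varphi_i$ from below by the average of the $T$ links at $c$. Minimizing in Eq. (8) gives

$$f_i(v,u)\ge H+\langle c,v-b\rangle-\|c\|^2+\frac GT\sum_t\langle e_{ict},u\rangle-\frac{G^2}{2\kappa T}-\frac{\tau(T+1)}2.$$

Here $\langle c,v-b\rangle-\|c\|^2$ is the tangent of $\frac14\|v-b\|^2$ at $v(\lambda_c)$. Replacing that term of $Q_{\lambda_c}$ by its tangent does not change the minimum. Also, $\tau(T-1)/2=\Delta NT(T-1)/\kappa\le\Delta/50$. By Eq. (7),

$$P((v,u);\lambda_c)\ge V-\frac\Delta{50}+\langle g,u\rangle+\frac12\|u\|^2,\qquad g=\frac GT\sum_{i,t}\omega_ie_{ict}. \tag{11}$$

Let $\theta=1/200$, and suppose that an algorithm makes at most $\theta NT|\mathcal C|$ queries. In the simulated run, some center $c$ has at most $\theta NT$ revealed links. Take the first such center, and let $(v,u)$ be the output at $\lambda_c$.

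Each squared coefficient in $g$ is at most $4\Delta/(NT)$. So the revealed part of $g$ has norm at most $2\sqrt{\theta\Delta}$. By Chebyshev's inequality, the inner product of the unrevealed part with $u$ is at most $2\sqrt{\theta\Delta}\,\|u\|$ in absolute value, except with probability $1/(\theta d)$. In that case,

$$\langle g,u\rangle+\frac12\|u\|^2\ge-8\theta\Delta.$$

By Eqs. (10) and (11), the gap at $\lambda_c$ is at least $(\frac1{12}-\frac1{50}-\frac1{25})\Delta>\epsilon$. For large $d$, the algorithm therefore fails with probability at least $0.8$ on the random instance.

**The choice of $N$.** Let $\epsilon\le1/500$. For (i), take $N=\min\{n,\lfloor\kappa\rfloor\}$. Then $h^2=700\epsilon$, so we can take $|\mathcal C|=\Omega(\epsilon^{-m/2})$. Moreover, $NT\ge\sqrt{N\kappa}/10$. For (ii), take one center and $N=\min\{n,\lfloor\kappa/(500\epsilon)\rfloor\}$. In both cases $H\le3/4$. ∎

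### A.8 Proof for Theorem 11

**The data.** Take an OV instance whose second list has no zero vector. By padding, assume that $M=J^2$, that $D\ge2\lceil\log_2J\rceil$, and that $D$ exceeds a large constant. Index the first list as $A_j$, with $j=(j_1,j_2)\in[J]^2$.

Choose distinct vectors $k_1,\dots,k_J\in\{0,1\}^D$ of equal weight, and let $k_0=0$. For $i,i'\in[J]$, the product $\langle\mathbf 1-k_i,k_{i'}\rangle$ is $0$ if $i=i'$ and at least $1$ otherwise.

Let $p_0\in(3D,12D]$ be a power of $4$, and let $p=3p_0$. Express each of the three blocks of $w$ in an orthonormal Hadamard basis whose first vector is constant and positive. Call the three first coefficients $v_1,v_2,b$. Among the other coefficients, select three groups $y^1,y^2,u\in\mathbb R^D$. Wherever $w$ is coordinatewise positive,

$$\beta\|w\|_1=\bar\beta(v_1+v_2+b),\qquad\bar\beta=\sqrt{p_0}\,\beta.$$

Set $\sigma=40JD^3$, $n=\sigma^2$, $h=1/(JD)$ and $\Lambda=D^4/h$. Put $c_{1,i}=\frac12+ih$ and $c_{2,i}=\frac14+ih$. We specify each sample by its value $t=1-\langle\bar x,w\rangle$.

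| Samples | Value $t$ |
|---|---|
| $4n/40$ base samples | $1-v_1$ |
| $3n/40$ base samples | $1-v_2$ |
| $12n/40$ base samples | $1-b$ |
| A switch for each $l\in[2]$, $i\in[J]$ | $1+\Lambda\big(v_l-(c_{l,i}-\frac h2)b\big)-D\sigma\langle k_i-k_{i-1},y^l\rangle$ |
| A lookup for each $j\in[J]^2$ | $1-\frac\sigma D\big(\langle\mathbf 1-k_{j_1},y^1\rangle+\langle\mathbf 1-k_{j_2},y^2\rangle+\langle A_j,u\rangle\big)$ |
| A test for each $B$ in the second list | $1-D\sigma\langle B,u\rangle$ |

All remaining samples are zero vectors. A positive $w$ is optimal exactly when

$$\alpha w+\beta\mathbf 1=\frac1n\sum_i\theta_i\bar x_i,\qquad\theta_i=\min\{1,[2t_i]_+\}. \tag{12}$$

**A candidate solution for each $j$.** We prescribe $\theta=1$ for the first two base groups, for the switches with $i\le j_l$, and for lookup $j$. We prescribe $\theta=2(1-b)$ for the third base group, and $\theta=0$ for all other nonzero samples. We also impose $v_l=c_{l,j_l}b$. The first condition in Eq. (12) becomes

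$$c_{1,j_1}\alpha b+\bar\beta=\frac4{40}-\frac{j_1\Lambda}n,\qquad c_{2,j_2}\alpha b+\bar\beta=\frac3{40}-\frac{j_2\Lambda}n,$$

$$\alpha b+\bar\beta=\frac35(1-b)+\frac\Lambda n\sum_{l}\sum_{i\le j_l}\Big(c_{l,i}-\frac h2\Big),$$

$$y^l=\frac{Dk_{j_l}+(\mathbf 1-k_{j_l})/D}{\alpha\sigma},\qquad u=\frac{A_j}{\alpha D\sigma},$$

with all unused coefficients equal to zero.

The first two equations determine $\alpha b$ and $\bar\beta$, and the third determines $b$. Since $Jh$ and $J\Lambda/n$ are $O(1/D)$,

$$(\alpha,\bar\beta,b,v_1,v_2)=\Big(\frac2{15},\frac1{20},\frac34,\frac38,\frac3{16}\Big)+O(1/D).$$

This defines a parameter pair $\lambda_j$ and a point $w_j$, with rational entries of $O(\log n)$ bits. All the pairs lie in the box $\alpha\in[\frac18,\frac14]$, $\bar\beta\in[\frac1{30},\frac1{15}]$. Since $\|(y^1,y^2,u)\|_1=O(1/D)$, every coordinate of $w_j$ is positive and of size $\Omega(D^{-1/2})$.

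We now check the prescribed values of $\theta$.

- The base values are $\frac58$, $\frac{13}{16}$ and $\frac14$, up to $O(1/D)$.
- Switch $(l,i)$ has $t=1+D^4b(j_l-i+\frac12)+O(D^3)$. This exceeds $\frac12$ for $i\le j_l$ and is negative otherwise.
- Lookup $j$ has $t\ge1-3/(\alpha D)>\frac12$. Every other lookup has $t\le1-1/\alpha<0$.
- Test $B$ has $t=1-\langle A_j,B\rangle/\alpha$, which is negative unless $B\perp A_j$.

So $w_j$ is the optimum at $\lambda_j$ whenever $A_j$ has no orthogonal partner.

**Part (i).** Suppose that $B\perp A_j$, and let $\varrho=1/(2D^2\sigma)$. We claim that the optimum $w^*$ at $\lambda_j$ satisfies $\|w^*-w_j\|>\varrho$.

Otherwise, $w^*$ is positive and $D\sigma\langle B,u^*\rangle\le\frac12$, so test $B$ has $\theta=1$. Every $\bar x_i$ has nonnegative $u$-coefficients. Hence Eq. (12) gives $\alpha u^*\ge(D/\sigma)B$ coordinatewise. This implies $D\sigma\langle B,u^*\rangle\ge D^2/\alpha$, a contradiction.

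Take $\epsilon=\varrho^2/100$. Since $\alpha\ge\frac18$, an $\epsilon$-optimal point lies within $0.4\varrho$ of the optimum. Comparing the $M$ outputs with the points $w_j$ therefore decides the OV instance.

We have $p=O(D)$ and $n=O(MD^6)$, and both $\kappa$ and $1/\epsilon$ are $O(nD^4)$. The reduction takes time $M\operatorname{poly}(D)$. The running time in (i) would thus contradict the conjecture.

**Part (ii).** Let the second list have $M^a$ vectors, with one test for each. Repeat every base sample, switch and lookup $M^{a-1}$ times, and pad with zero samples to $n=M^{a-1}\sigma^2$. The pairs $\lambda_j$, the points $w_j$ and the bound on $\kappa$ are unchanged.

The gradient of the objective at $w_j$ is now $-(D\sigma/n)\sum_{B\perp A_j}B$, placed in the $u$-coefficients. So $w_j$ is optimal exactly when $A_j$ has no orthogonal partner.

Given two lists of length $M^a$, split the first into $M^{a-1}$ blocks of size $M$. Apply the algorithm to each block, with $O(\log M)$ repetitions to reduce the error probability. The total time is $(M^{2a-c(a+1)}+M^{2a-1})\operatorname{poly}(D)$, which contradicts the conjecture. ∎
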